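\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amssymb,mathtools}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dv}{div}
\allowdisplaybreaks

\begin{document}
\title[The value-gradient iteration]{Global Convergence of the Value-Gradient Iteration in Stochastic Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The gradient of a value function solves a closed vector equation, which can be attacked by an iteration with decoupled components. In infinite horizon, convergence was known only for a discount that is large compared with the curvature of the cost. We remove this restriction for diffusions with additive noise, additive control and quadratic control cost. In the first part we exhibit a strongly convex functional, which decreases along the iteration once a scalar shift is added. For reversible dynamics this gives global geometric convergence for every positive discount and for nonconvex costs, at an explicit rate independent of the dimension. In the second part we treat any periodic drift $A$. The vector equation has a unique solution, which the iteration finds from any gradient, if the dimension is at most two or if the discount exceeds $\frac12\inf_V\sup|A+DV|^2$. In the third part we show that this condition is sharp in every dimension from three on.
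\end{abstract}

\maketitle

\section{Introduction}

Machine learning has made it realistic to compute feedback controls in high dimension. The feedback depends on the value function $u$ only through $\lambda=Du$, so there is good reason to learn $\lambda$ directly. Bensoussan, Li, Nguyen, Tran, Yam and Zhou \cite{B20} proposed to do this through the vector equation obtained by differentiating the Hamilton--Jacobi--Bellman (HJB) equation. They use the symmetry of $D\lambda$ to transpose one term. The result is an iteration in which all the components of $\lambda$ solve scalar linear equations with the same operator, and can be computed in parallel. In finite horizon, the same fixed point underlies the adjoint matching method for generative models \cite{AM,DH}.

The transposition has a price. The iterates are not gradients, and the comparison principle behind the convergence of policy iteration \cite{PB,KSS} is no longer available. It is not even clear that a solution of the vector equation is a gradient. In \cite{B20}, uniqueness and convergence are proved for deterministic dynamics, when the discount $\alpha$ exceeds a constant that grows with the derivative of the drift and the Hessian of the cost. The stochastic iteration is stated there without analysis. The more general deterministic theorem of \cite{BHYZ} also needs a large discount. The time dependent theorem of \cite{BNTT} needs a short horizon, and noise is treated there by a separate heat step. This leaves open whether the method can be trusted for a nonconvex problem with a long effective horizon.

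We answer this question for the state equation $dx=(A(x)+a)\,dt+dw$ and the running cost $F(x)+\frac12|a|^2$. We add a shift $\kappa$ to the iteration, which preserves the decoupling. Some shift is needed even in the scalar linear quadratic case.

The first answer concerns reversible dynamics (Theorem \ref{main}). For every $\alpha>0$, the iteration converges to $Du$ from any initial field. From the natural initial field, a mean square error $\eps$ is reached in $K\log(K/\eps)$ steps. Here $K$ is polynomial in $\alpha^{\pm1}$ and in two norms of the cost, and does not depend on the dimension. No convexity or curvature bound is imposed on the non-quadratic part of $F$. The bound counts linear solves; we do not study the cost of each solve.

The second answer concerns a general periodic drift. The relevant quantity is
\begin{equation}\label{astar}
\alpha_*(A)=\frac12\inf_V\,\sup_x|A(x)+DV(x)|^2,
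\end{equation}
where $V$ is smooth and periodic. It does not involve $F$. If the dimension $n$ is at most $2$, or if $\alpha>\alpha_*(A)$, then the vector equation is equivalent to the HJB equation, and the iteration converges from any gradient (Theorem \ref{general}). If $n\geq3$, the constant $\frac12$ cannot be lowered (Theorem \ref{sharp}). There are then smooth solutions of the vector equation whose feedback is not optimal, and problems in which $Du$ is unstable for every large shift.

Several ingredients have antecedents. Our convex functional is a relative of the exponential functionals of Evans \cite{Ev} and of Gomes and S\'anchez Morgado \cite{GS}, which are minimized over potentials. A different convexity, in the law of the diffusion, is used for gradient flows in \cite{BCRW}. The new point here is that the functional, extended to all vector fields, decreases along the \emph{transposed} equation. For $A=0$ this equation is a damped Burgers system; convergence to equilibrium for the undamped system with curl-free data is studied in \cite{KS}. Our Lipschitz estimate uses the reflection argument of \cite{LR,IL}. Finally, the curl of $\lambda$ obeys the induction equation of dynamo theory. The two cases of Theorem \ref{general} are analogues of the planar anti-dynamo theorem and of the Childress bound, see \cite{Gi}. The counterexample was suggested by dynamos with anisotropic conductivity \cite{PA}, and it is closed up by one dimensional convex integration \cite{Gr}.

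In Section 2 we describe the problem and prove two lemmas. Section 3 focuses on the reversible case and Section 4 treats a general drift. Section 5 is devoted to the counterexamples.

\section{The value-gradient equation}

\subsection{Setting of the problem}

We consider the controlled diffusion and the pay-off
\[
dx=(A(x)+a)\,dt+dw,\qquad
J_x(a(\cdot))=\mathbb E\int_0^{+\infty}e^{-\alpha t}\Big(F(x(t))+\frac12|a(t)|^2\Big)dt,
\]
where $x(0)=x\in\R^n$, $\alpha>0$, and $w$ is a standard Brownian motion. We work in one of two frameworks.
\begin{itemize}
\item[(T)] $A$ and $F$ are smooth on a flat torus $\Omega$. We set $P=0$ and $F_0=F$, and $\cX$ is the set of smooth vector fields on $\Omega$.
\item[(E)] $\Omega=\R^n$, $A=0$ and $F=\frac12x^*Mx+F_0$. The matrix $M$ is symmetric and positive definite, $F_0$ is smooth, $DF_0$ is bounded, and the higher derivatives have polynomial growth. We denote by $P$ the positive definite solution of $P^2+\alpha P=M$. The set $\cX$ consists of the smooth fields $Px+\mu(x)$, with $\mu$ and $D\mu$ bounded and higher derivatives of polynomial growth.
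\end{itemize}
In both cases $G=\sup|DF_0|$, and integrals are over $\Omega$. We write $(D\lambda)_{ik}=\partial_k\lambda_i$. For matrices, $|\cdot|$ is the Frobenius norm and $\|\cdot\|$ is the operator norm.

It is classical \cite{FS} that the value function $u$ is a smooth solution of
\begin{equation}\label{hjb}
\alpha u=F+A\cdot Du-\frac12|Du|^2+\frac12\Delta u,
\end{equation}
and that the optimal feedback is $-Du$. By It\^o's formula and \eqref{hjb}, the feedback $-\lambda$, with $\lambda\in\cX$, has the excess cost
\begin{equation}\label{gap}
J_x(-\lambda)-u(x)=\frac12\,\mathbb E\int_0^{+\infty}e^{-\alpha t}|\lambda-Du|^2(x(t))\,dt.
\end{equation}
When $A=0$, the substitution $a=-Px+\tilde a$ shows that $u-\frac12x^*Px$ is, up to a constant, the value function for the drift $-Px$ and the cost $F_0$. Using the same control $\tilde a$ from two initial states, we get
\begin{equation}\label{ubound}
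|Du(x)-Px|\leq G/\alpha.
\end{equation}

\subsection{Problem and algorithm}

The field $\lambda=Du$ solves the vector equation of \cite[Section 5.3]{B20},
\begin{equation}\label{vec}
\cR(\lambda):=\alpha\lambda-D\lambda\,(A-\lambda)-\frac12\Delta\lambda-DA^*\lambda-DF=0.
\end{equation}
Given $\kappa\geq0$ and $\lambda^k\in\cX$, we define $\lambda^{k+1}\in\cX$ by
\begin{equation}\label{iter}
(\alpha+\kappa)\lambda^{k+1}-D\lambda^{k+1}(A-\lambda^k)-\frac12\Delta\lambda^{k+1}=\kappa\lambda^k+DA^*\lambda^k+DF.
\end{equation}
The iteration of \cite{B20} is the case $\kappa=0$. Each component of $\lambda^{k+1}-Px$ solves a scalar linear equation with a Lipschitz drift and a bounded source. It has a unique bounded solution, given by the Feynman--Kac formula. In case (E), interior elliptic estimates show that its derivatives have polynomial growth. For the shifts that we use, Lemma \ref{apriori} below bounds the first derivative, so the iteration stays in $\cX$.

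\subsection{Preliminaries}

For a vector field $\eta$ we write
\[
\omega(\eta)=D\eta-D\eta^*,\qquad(\dv\omega)_i=\sum_k\partial_k\omega_{ik}.
\]
To $\lambda\in\cX$ we associate the value that it predicts, and its defect from the gradient of that value:
\begin{equation}\label{U}
U_\lambda=\frac1\alpha\Big(F+A\cdot\lambda-\frac12|\lambda|^2+\frac12\dv\lambda\Big),\qquad j_\lambda=\lambda-DU_\lambda.
\end{equation}
Thus $U_{Du}=u$ and $j_{Du}=0$. Differentiating $U_\lambda$, we find
\begin{equation}\label{split}
\cR(\lambda)=\alpha j_\lambda-\frac12\dv\omega-\omega\,(A-\lambda),\qquad\omega=\omega(\lambda)=\omega(j_\lambda),
\end{equation}
where $\omega\,(A-\lambda)$ is the product of a matrix and a vector.

Let $\eta$ be a possibly complex field, $\omega=\omega(\eta)$, and let $b$ and $\phi$ be real. Since $\sum\partial_k\bar\eta_i\,\omega_{ik}=\frac12|\omega|^2$, an integration by parts gives
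\begin{equation}\label{ibp}
-\int\bar\eta\cdot\Big(\frac12\dv\omega+\omega b\Big)e^{-2\phi}dx
=\int\Big(\frac14|\omega|^2-\bar\eta\cdot\omega\,(b+D\phi)\Big)e^{-2\phi}dx.
\end{equation}
A skew-symmetric matrix satisfies $|\omega v|^2\leq\frac12|\omega|^2|v|^2$ for real $v$. Hence
\begin{equation}\label{young}
|\bar\eta\cdot\omega v|\leq\frac14|\omega|^2+\frac12|v|^2|\eta|^2.
\end{equation}

\begin{lem}\label{identity}
Let $\lambda\in\cX$. Let $V$ be smooth and periodic in case \textup{(T)}, and $V=0$ in case \textup{(E)}. Then
\[
\int j_\lambda\cdot\cR(\lambda)\,e^{-2(U_\lambda+V)}dx\geq\int\Big(\alpha-\frac12|A+DV|^2\Big)|j_\lambda|^2e^{-2(U_\lambda+V)}dx.
\]
\end{lem}

\begin{proof}
We apply \eqref{ibp} with $\eta=j_\lambda$, $b=A-\lambda$ and $\phi=U_\lambda+V$. In case (E) this is legitimate, because $U_\lambda=\frac12x^*Px+O(1+|x|)$. We have $b+D\phi=A+DV-j_\lambda$, and the cubic term $j_\lambda\cdot\omega j_\lambda$ vanishes. The result follows from \eqref{split} and \eqref{young}.
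\end{proof}

We next need a Lipschitz bound that depends neither on $n$ nor on $\kappa$. For $m>0$ we set
\begin{equation}\label{ell}
\ell=4m^2+2m\sqrt\alpha,\qquad
\Phi(r)=\begin{cases}\ell r-\ell^2r^2/(8m),&r\leq4m/\ell,\\2m,&r\geq4m/\ell,\end{cases}
\end{equation}
and $\Theta(\mu)=\sup_{x,y}\big(|\mu(x)-\mu(y)|-\Phi(|x-y|)\big)\geq0$. If $|\mu|\leq m$ and $\|D\mu\|\leq\ell/2$, then $\Theta(\mu)=0$. If $\Theta(\mu)=0$, then $\|D\mu\|\leq\ell$.

\begin{lem}\label{apriori}
Let $\kappa\geq\|P\|$. Let $\mu,\tilde\mu$ be smooth bounded fields on $\R^n$ with
\begin{equation}\label{mueq}
(\alpha+\kappa)\tilde\mu+D\tilde\mu\,(Px+\mu)-\frac12\Delta\tilde\mu=(\kappa-P)\mu+f,\qquad|\mu|\leq m,\quad|f|\leq\alpha m.
\end{equation}
Then $|\tilde\mu|\leq m$ and $(\alpha+\kappa)\Theta(\tilde\mu)\leq\kappa\,\Theta(\mu)$.
\end{lem}

\begin{proof}
Set $\mathcal A=-\frac12\Delta+(Px+\mu)\cdot D$ and $\chi=(1+|x|^2)^{1/2}$. Since $P\geq0$, we have $\mathcal A\chi\geq-C$, so the maximum principle holds for bounded functions. Applied to $v=e\cdot\tilde\mu$ with $|e|=1$, it gives $|\tilde\mu|\leq m$.

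Let $v_1=v-\eps\chi$ and $v_2=v+\eps\chi$. Suppose that $v_1(x)-v_2(y)-\Phi(|x-y|)$ has a positive supremum $S_\eps$. It is attained at a point where $r=|x-y|\in(0,4m/\ell)$. With $\xi=(x-y)/r$, we have there $Dv_1(x)=Dv_2(y)=\Phi'(r)\xi$. Moving $x$ and $y$ in opposite directions along $\xi$, and together in the orthogonal directions, we get $\Delta v_1(x)-\Delta v_2(y)\leq4\Phi''(r)$. Since $0\leq\Phi'\leq\ell$,
\[
\mathcal Av_1(x)-\mathcal Av_2(y)\geq\frac{\ell^2}{2m}-2m\ell=\ell\sqrt\alpha\geq2\alpha m.
\]
Therefore $\mathcal Av(x)-\mathcal Av(y)\geq2\alpha m-2C\eps$, and \eqref{mueq} yields
\[
(\alpha+\kappa)(S_\eps+\Phi(r))\leq(\alpha+\kappa)(v(x)-v(y))\leq\kappa(\Phi(r)+\Theta(\mu))+2C\eps.
\]
Thus $(\alpha+\kappa)S_\eps\leq\kappa\Theta(\mu)+2C\eps$. We let $\eps\to0$ and take the supremum in $e$.
\end{proof}

When $A=0$, the iteration \eqref{iter} is exactly \eqref{mueq} for $\mu=\lambda^k-Px$, $\tilde\mu=\lambda^{k+1}-Px$ and $f=DF_0$. By \eqref{ubound}, the lemma also applies to $\mu=\tilde\mu=Du-Px$, and shows that $Du\in\cX$.

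\section{Focus on the reversible case}

In this section $A=0$, in either framework. Gradient drifts reduce to this case, see Remark \ref{gauge}.

\subsection{A convex functional}

We define on $\cX$
\begin{equation}\label{E}
\cE(\lambda)=\frac\alpha2\log\int e^{-2U_\lambda}dx
=\frac\alpha2\log\int\exp\Big(\frac{|\lambda|^2-\dv\lambda-2F}{\alpha}\Big)dx.
\end{equation}
Let $\rho_\lambda$ be the probability measure proportional to $e^{-2U_\lambda}dx$. We write $\langle\cdot,\cdot\rangle_\lambda$ and $\|\cdot\|_\lambda$ for the scalar product and the norm of $L^2(\rho_\lambda)$. The measure $\pi=\rho_{Du}$, proportional to $e^{-2u}dx$, is the stationary law of the optimally controlled state.

\begin{prop}\label{convex}
If $\lambda$ and $\lambda+h$ belong to $\cX$, then
\begin{equation}\label{conv}
\cE(\lambda+h)\geq\cE(\lambda)+\langle j_\lambda,h\rangle_\lambda+\frac12\|h\|_\lambda^2.
\end{equation}
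Moreover, every $\lambda\in\cX$ satisfies
\begin{equation}\label{chain}
\int|\lambda-Du|^2d\pi\leq2\big(\cE(\lambda)-\cE(Du)\big)\leq\|j_\lambda\|_\lambda^2\leq\frac1{\alpha^2}\|\cR(\lambda)\|_\lambda^2.
\end{equation}
In particular, $Du$ is the only solution of \eqref{vec} in $\cX$.
\end{prop}

\begin{proof}
By Jensen's inequality,
\[
\cE(\lambda+h)-\cE(\lambda)\geq\alpha\int(U_\lambda-U_{\lambda+h})\,d\rho_\lambda
=\int\Big(\lambda\cdot h+\frac12|h|^2-\frac12\dv h\Big)d\rho_\lambda.
\]
Since $\frac12\int\dv h\,d\rho_\lambda=\int h\cdot DU_\lambda\,d\rho_\lambda$, this is \eqref{conv}. The first inequality in \eqref{chain} is \eqref{conv} at the point $Du$. The second is \eqref{conv} with $h=Du-\lambda$, after completing the square. The third follows from Lemma \ref{identity}, which now reads
\begin{equation}\label{descent}
\langle j_\lambda,\cR(\lambda)\rangle_\lambda\geq\alpha\|j_\lambda\|_\lambda^2.\qedhere
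\end{equation}
\end{proof}

Note that \eqref{chain} bounds the error of any candidate $\lambda$ by its residual, however the candidate was obtained.

\subsection{Main result}

\begin{thm}\label{main}
Assume \textup{(T)} or \textup{(E)}, with $A=0$. Let $\alpha>0$ and $\lambda^0=Px+\mu^0\in\cX$ be arbitrary. Choose $m>0$ such that $G\leq\alpha m$, $|\mu^0|\leq m$ and $\|D\mu^0\|\leq\ell/2$, with $\ell$ given by \eqref{ell}. Set $\Lambda=\|P\|+\ell$ and take
\[
\kappa\geq\max(\Lambda,\Lambda^2/\alpha).
\]
Then the iterates \eqref{iter} converge to $Du$ locally uniformly. With $C_0=\|j_{\lambda^0}\|^2_{\lambda^0}$,
\begin{align}
\int|\lambda^k-Du|^2d\pi&\leq C_0\Big(1+\frac\alpha\kappa\Big)^{-k},\label{rate}\\
\int\big(J_x(-\lambda^k)-u(x)\big)\,\pi(dx)&\leq\frac{\alpha+4m^2}{\alpha^2}\,C_0\Big(1+\frac\alpha\kappa\Big)^{-k}.\label{cost}
\end{align}
For $\lambda^0=Px$, any positive $m\geq G/\alpha$ can be used, and $C_0\leq G^2/\alpha^2$.
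\end{thm}

\begin{proof}
By Lemma \ref{apriori} and induction, $|\lambda^k-Px|\leq m$ and $\|D\lambda^k\|\leq\Lambda$ for all $k$. We set
\[
E_k=\cE(\lambda^k)-\cE(Du),\qquad d=\lambda^k-\lambda^{k+1},\qquad j=j_{\lambda^{k+1}},
\]
and we take scalar products in $L^2(\rho_{\lambda^{k+1}})$. The iteration can be written
\begin{equation}\label{implicit}
\cR(\lambda^{k+1})=\kappa d-D\lambda^{k+1}d.
\end{equation}
So \eqref{descent} gives $\kappa\langle j,d\rangle\geq\alpha\|j\|^2-\Lambda\|j\|\,\|d\|$. We apply \eqref{conv} at the point $\lambda^{k+1}$, then the choice of $\kappa$, then \eqref{chain}:
\begin{align*}
E_k-E_{k+1}&\geq\frac\alpha\kappa\|j\|^2-\frac\Lambda\kappa\|j\|\,\|d\|+\frac12\|d\|^2\\
&\geq\Big(\frac\alpha\kappa-\frac{\Lambda^2}{2\kappa^2}\Big)\|j\|^2
\geq\frac\alpha{2\kappa}\|j\|^2\geq\frac\alpha\kappa E_{k+1}.
\end{align*}
Together with \eqref{chain}, this proves \eqref{rate}. The convergence is locally uniform, since the iterates are uniformly Lipschitz. For $\lambda^0=Px$ we compute $j_{\lambda^0}=-DF_0/\alpha$, which gives the bound on $C_0$.

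It remains to prove \eqref{cost}. Let $h=\lambda^k-Du$ and $\psi(x)=J_x(-\lambda^k)-u(x)$. By \eqref{gap} and \eqref{ubound}, $0\leq\psi\leq B:=2m^2/\alpha$, and
\[
\alpha\psi-\frac12\Delta\psi+Du\cdot D\psi=\frac12|h|^2-h\cdot D\psi.
\]
Let $X$ and $Y$ be the norms of $D\psi$ and $h$ in $L^2(\pi)$. They are finite, since $D\psi$ has polynomial growth. Integrating against $\psi\,d\pi$, we get $X^2\leq BY^2+2BXY$, hence $X\leq(2B+\frac12)Y$. Integrating against $d\pi$, we get
\[
\alpha\int\psi\,d\pi\leq\frac12Y^2+XY\leq(1+2B)Y^2.
\]
We conclude by \eqref{rate}.
\end{proof}

\begin{rem}\label{gauge}
In case (T), let $A=-DV$. Direct substitution shows that $\lambda^k+DV$ satisfies \eqref{iter} with zero drift and the cost $F+\alpha V+\frac12|DV|^2-\frac12\Delta V$, whose value function is $u+V$. The theorem therefore covers every gradient drift.
\end{rem}

\begin{rem}
The linear equations may be solved inexactly. Suppose that $\lambda^{k+1}\in\cX$ satisfies $\|D\lambda^{k+1}\|\leq\Lambda$, and solves \eqref{iter} up to a residual of norm at most $\eps$ in $L^2(\rho_{\lambda^{k+1}})$. Adding this residual to \eqref{implicit}, the same computation gives
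\[
\kappa(E_k-E_{k+1})\geq\frac\alpha2\|j\|^2-\eps\|j\|\geq\frac\alpha2E_{k+1}-\frac{\eps^2}\alpha.
\]
Hence $\int|\lambda^k-Du|^2d\pi\leq C_0(1+\alpha/(2\kappa))^{-k}+4\eps^2/\alpha^2$.
\end{rem}

\begin{rem}
The continuous version of the iteration is the Burgers system
\[
\partial_t\lambda+\alpha\lambda+D\lambda\,\lambda=\frac12\Delta\lambda+DF.
\]
For a smooth periodic solution, $\frac d{dt}\cE(\lambda)=-\langle j_\lambda,\cR(\lambda)\rangle_\lambda\leq-2\alpha(\cE(\lambda)-\cE(Du))$. So every such solution, whatever its initial vorticity and in any dimension, converges to $Du$ in $L^2(\pi)$ at the rate $e^{-\alpha t}$.
\end{rem}

\subsection{Linear Quadratic case}

The shift cannot be omitted. We take $n=1$, $F=\frac12Mx^2$ and $\lambda^0=Px+c_0$. Then $\lambda^k=Px+c_k$, with
\[
(\alpha+\kappa)c_{k+1}=(\kappa-P)c_k.
\]
If $c_0\neq0$, this diverges as soon as $P>\alpha+2\kappa$. For $\kappa=0$ the condition is $M>2\alpha^2$.

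\section{Convergence results for a general drift}

\subsection{Preliminaries}

We now assume (T), with an arbitrary drift $A$. We set
\[
\hat b=A-Du,\qquad L=\frac12\Delta+\hat b\cdot D,\qquad\cL h=Lh+D\hat b^*h.
\]
The derivative of $\cR$ at $Du$ is $\alpha-\cL$, and
\begin{equation}\label{cartan}
\cL h=\frac12\dv\omega(h)+\omega(h)\hat b+D\Big(\hat b\cdot h+\frac12\dv h\Big).
\end{equation}
Both \eqref{split} and \eqref{cartan} lead to the induction equation
\begin{equation}\label{ind}
s\eta=\frac12\dv\omega(\eta)+\omega(\eta)b.
\end{equation}

\begin{lem}\label{planar}
If $n\leq2$, $\operatorname{Re}s>0$ and $b$ is smooth and periodic, the only smooth periodic solution of \eqref{ind} is $\eta=0$.
\end{lem}

\begin{proof}
It suffices to show that $\omega(\eta)=0$, which is clear for $n=1$. For $n=2$, the function $\zeta=\omega_{12}$ solves $s\zeta=\frac12\Delta\zeta+\dv(b\zeta)$. Thus $\zeta$ annihilates the range of $s-(\frac12\Delta-b\cdot D)$. This operator is onto, because $\frac12\Delta-b\cdot D$ is a Markov generator. So $\zeta=0$.
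\end{proof}

In the rest of this section, $\|\cdot\|_2$ is the norm of $L^2(dx)$. We shall use an energy estimate for the linear scheme
\begin{equation}\label{lin}
\kappa(g^{i+1}-g^i)+\alpha g^{i+1}-\frac12\Delta g^{i+1}=Dg^{i+1}b^i+B^ig^i+f^i,\qquad0\leq i<N=\lceil\kappa T\rceil,
\end{equation}
where the fields $b^i$ and the matrices $B^i$ are uniformly bounded. For large $\kappa$,
\begin{equation}\label{energy}
\max_i\|g^i\|_2^2+\frac1\kappa\sum_{i=1}^N\|Dg^i\|_2^2+\|Dg^N\|_2^2\leq C_T\big(\|g^0\|_2^2+\max_i\|f^i\|_2^2\big),
\end{equation}
with $C_T$ independent of $\kappa$. Indeed, testing with $g^{i+1}$ and using the discrete Gronwall lemma bounds the first two terms. In particular it bounds $\|Dg^i\|_2$ for at least one $i$. Testing with $-\Delta g^{i+1}$ gives
\[
\kappa(\|Dg^{i+1}\|_2^2-\|Dg^i\|_2^2)\leq C(\|Dg^{i+1}\|_2^2+\|g^i\|_2^2+\|f^i\|_2^2),
\]
which carries this bound to $i=N$.

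\subsection{Main result}

\begin{thm}\label{general}
Assume \textup{(T)}, and that $n\leq2$ or $\alpha>\alpha_*(A)$. Then $Du$ is the only smooth periodic solution of \eqref{vec}. For every smooth periodic $u^0$, there are positive constants $\kappa_0,C,c$ such that the iterates starting from $\lambda^0=Du^0$ satisfy
\[
\sup_x|\lambda^k-Du|\leq Ce^{-ck/\kappa}\qquad\text{for all }\kappa\geq\kappa_0,\ k\geq0.
\]
The constants depend on the data and on $u^0$.
\end{thm}

\begin{proof}
\emph{Uniqueness.} If $\cR(\lambda)=0$, then $j_\lambda=0$. This follows from Lemma \ref{identity} when $\alpha>\alpha_*(A)$, and from \eqref{split} and Lemma \ref{planar} when $n\leq2$. So $\lambda=DU_\lambda$, and $U_\lambda$ solves \eqref{hjb}. By the maximum principle, $U_\lambda=u$.

\emph{The spectrum of $\cL$.} Suppose that $\cL h=sh$ with $\operatorname{Re}s\geq\alpha$. Set $f=(\hat b\cdot h+\frac12\dv h)/s$ and $\eta=h-Df$. By \eqref{cartan}, $\eta$ solves \eqref{ind} with $b=\hat b$. If $n\leq2$, then $\eta=0$. Otherwise \eqref{ibp} with $\phi=u+V$, and \eqref{young}, give
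\[
\operatorname{Re}s\int|\eta|^2e^{-2\phi}dx\leq\frac12\int|A+DV|^2|\eta|^2e^{-2\phi}dx,
\]
and again $\eta=0$. Hence $h=Df$ and $sf=Lf$, so that $f=0$ and $h=0$. Since $\cL$ generates a compact analytic semigroup on $L^2$, we can fix $T>0$ such that $e^{T(\cL-\alpha)}$ has norm at most $\frac14$.

\emph{Uniform bounds.} The fields $v^k=\lambda^k-A$ satisfy
\[
(\alpha+\kappa)v^{k+1}+Dv^{k+1}v^k-\frac12\Delta v^{k+1}=(\kappa-\omega(A))v^k+f_1,
\]
with $f_1=DF+DA^*A-\alpha A+\frac12\Delta A$. Since $\omega(A)$ is skew-symmetric,
\[
\|\kappa-\omega(A)\|\leq(\kappa^2+\|\omega(A)\|^2)^{1/2}\leq\kappa+\alpha/2
\]
for large $\kappa$. The maximum principle gives $|v^k|\leq\max(\sup|v^0|,2\sup|f_1|/\alpha)$. We then apply Lemma \ref{apriori} with $f=f_1-\omega(A)v^k$ and $m$ large. It shows that $\lambda^k$ and $D\lambda^k$ are bounded, uniformly in $k$ and in large $\kappa$.

\emph{Local contraction.} The errors $h^k=\lambda^k-Du$ solve \eqref{lin} with the coefficients $\hat b-h^k$ and $D\hat b^*$, and no source. We claim that, for some $r_0>0$ and all large $\kappa$,
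\begin{equation}\label{half}
\|h^k\|_2\leq r_0\quad\Longrightarrow\quad\|h^{k+N}\|_2\leq\frac12\|h^k\|_2.
\end{equation}
Otherwise there is a sequence of counterexamples with $\kappa\to\infty$ and $0<\|h^k\|_2\to0$. Set $g^i=h^{k+i}/\|h^k\|_2$. By \eqref{energy},
\[
\frac1\kappa\sum_{i<N}\int|Dg^{i+1}|\,|h^{k+i}|\,dx\to0.
\]
We test the equation for $g^i$ against $\xi(i/\kappa)$, where $\xi$ is a smooth solution on $[0,T]$ of $\partial_t\xi+(\cL^*-\alpha)\xi=0$ with arbitrary smooth terminal value, and sum by parts. This shows that $g^N-e^{T(\cL-\alpha)}g^0\to0$ weakly. Both terms are bounded in $H^1$, so the convergence is strong in $L^2$. Thus $\limsup\|g^N\|_2\leq\frac14$, a contradiction.

\emph{Conclusion.} Let $u(t)$ be the smooth solution of the parabolic HJB equation
\[
\partial_tu(t)+\alpha u(t)=F+A\cdot Du(t)-\frac12|Du(t)|^2+\frac12\Delta u(t),\qquad u(0)=u^0.
\]
By comparison, $\sup|u(t)-u|\leq e^{-\alpha t}\sup|u^0-u|$. Also $\partial_tDu(t)+\cR(Du(t))=0$. So on any bounded time interval, $\lambda^i-Du(i/\kappa)$ solves a scheme \eqref{lin} with zero initial value and a source $O(1/\kappa)$. By \eqref{energy}, $\lambda^{\lceil\kappa t\rceil}\to Du(t)$ in $L^2$ as $\kappa\to\infty$, for each $t$. It follows that $D^2u(t)$ is bounded uniformly in $t$, and hence that $Du(t)\to Du$ uniformly.

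We fix $t$ with $\|Du(t)-Du\|_2<r_0$. For large $\kappa$, we can apply \eqref{half} repeatedly from the index $\lceil\kappa t\rceil$. With \eqref{energy} for the intermediate indices, this gives the stated decay in $L^2$. The uniform Lipschitz bound gives it in the supremum norm, with a smaller $c$.
\end{proof}

\section{Sharpness of the condition on the discount}

\subsection{Setting of the problem}

We look for nontrivial solutions of \eqref{ind} in dimension three. We write $z=x_3$, fix $c>2$ and $\delta>0$, and study the normalized problem
\begin{equation}\label{norm}
\eta=\dv\omega(\eta)+\omega(\eta)b,\qquad|b+D\phi-ce_3|\leq\delta.
\end{equation}

A \emph{layer} of thickness $\tau$ is a smooth solution $(\eta,b,\phi)$ of \eqref{norm} on $(\R^2/\mathbb Z^2)\times[0,\tau]$ such that, near both faces,
\[
\phi=0,\qquad b=ce_3,\qquad\eta=(p(z),0),\quad p(z)\in\R^2.
\]
Its \emph{entry} and \emph{exit} are the values of $(p,p')\in\R^4$ at $z=0$ and $z=\tau$. Near the faces, \eqref{norm} reads $p=p''+cp'$. So two layers glue smoothly when the exit of the first is the entry of the second.

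For a symmetric positive definite $2\times2$ matrix $\sigma$, we consider on $\R^4$ the linear vector field
\[
f_\sigma(p,q)=(\sigma^{-1}q,\ \sigma p-cq),
\]
and its flow $S_\sigma^t$. We say that $\sigma$ is \emph{admissible} at $(p,q)$ if it has eigenvalues $\sigma_1<\sigma_2$, its unit eigenvectors $e_1,e_2$ are parallel to integer vectors, and $q\cdot e_2\neq0$. For $q\neq0$, the admissible matrices are dense. We first show that layers reproduce these flows, and then that the flows can be combined into a closed orbit.

\subsection{Construction of the layers}

\begin{lem}\label{layer}
Let $\mathcal K\subset\R^4\times(0,\infty)$ be compact. Suppose that $\sigma$ is admissible at $S_\sigma^ty$ whenever $(y,\tau)\in\mathcal K$ and $0\leq t\leq\tau$. Let $\delta'>0$. For every $(y,\tau)\in\mathcal K$ there is a layer of thickness $\tau$ and entry $y$, whose exit is within $\delta'$ of $S_\sigma^\tau y$ and depends continuously on $(y,\tau)$.
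\end{lem}

\begin{proof}
We use components in the basis $e_1,e_2,e_3$, and denote by $x$ the coordinate along $e_1$. All functions will depend only on $z$ and $\xi=x/\eps$, and will be $1$-periodic in $\xi$. Since $e_1$ has a rational direction, they are $\mathbb Z^2$-periodic along a sequence $\eps\to0$. We write $\langle\cdot\rangle$ for the mean in $\xi$. All estimates are uniform on $\mathcal K$.

\emph{The potential.} Since $\sigma_2/\sigma_1>1$, we can choose $\phi_0=c_1+c_2\cos2\pi\xi$ with $\langle e^{\phi_0}\rangle=1/\sigma_1$ and $\langle e^{-\phi_0}\rangle=\sigma_2$. Let $\phi=\chi(z/\tau)\phi_0(\xi)$, where $\chi\in C_c^\infty(0,1)$ and $0\leq\chi\leq1$. Set $s_1(z)=1/\langle e^\phi\rangle$ and $s_2(z)=\langle e^{-\phi}\rangle$, and solve
\begin{equation}\label{red}
p_i'=q_i/s_i,\qquad q_i'=s_ip_i-cq_i,\qquad(p,q)(0)=y.
\end{equation}
We fix $\chi$ so close to $1$ in $L^1$ that $q_2$ does not vanish, and that $(p,q)(\tau)$ is within $\delta'/2$ of $S^\tau_\sigma y$.

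With $\zeta=\partial_z\eta_1-\partial_x\eta_3$ and $\theta=\eta_2$, the equation in \eqref{norm} becomes
\begin{gather}
\theta=\Delta\theta+b_1\theta_x+b_3\theta_z,\label{tor}\\
\eta_1dx+\eta_3dz=\beta-b_2\,d\theta,\qquad\beta:=(\zeta_z+b_3\zeta)\,dx-(\zeta_x+b_1\zeta)\,dz.\label{pol}
\end{gather}
We take $b_1=-\phi_x$. We shall choose $b_3$ and $b_2$ so that these equations hold exactly.

\emph{Equation \eqref{tor}.} Let $h(\xi,z)$ be the solution with $\langle h\rangle=0$ of
\[
e^\phi\partial_\xi(e^{-\phi}h_\xi)=p_2-p_2''-(c-\phi_z)p_2'.
\]
It exists, because the mean of the right-hand side against $e^{-\phi}$ is $s_2p_2-q_2'-cq_2=0$. It vanishes near the faces. We set
\[
\theta=p_2(z)+\eps^2h,\qquad
b_3=\frac{(c-\phi_z)p_2'+\eps^2(h-h_{zz})}{p_2'+\eps^2h_z}=c-\phi_z+O(\eps^2).
\]
Then \eqref{tor} holds.

\emph{Equation \eqref{pol}.} Since $p_2'\neq0$, we can define $r$ by $p_2(r)=\theta$. Then $r-z$ is $\eps^2$ times a smooth function of $(\xi,z,\eps)$, which vanishes near the faces. In particular $r_x=O(\eps)$ and $r_z=1+O(\eps^2)$, and $(x,r)$ are coordinates on the layer. We try $\zeta=e^\phi\bar q(r)$. Then $\beta=\beta_1dx+\beta_2dr$, where
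\[
\beta_1=e^\phi\Big(\frac{r_x^2+r_z^2}{r_z}\,\bar q'+(\phi_z+b_3)\bar q\Big),\qquad\beta_2=-e^\phi\frac{r_x}{r_z}\,\bar q'.
\]
From now on, means and the derivatives $\partial_x,\partial_r$ refer to the coordinates $(x,r)$. We define $\bar p(r),\bar q(r)$ by
\begin{equation}\label{mean}
\bar p=\langle\beta_1\rangle,\qquad\bar p'=\langle e^\phi/r_z\rangle\,\bar q,\qquad(\bar p,\bar q)(0)=(p_1,q_1)(0).
\end{equation}
This is a linear first order system. Its coefficients are smooth in $\eps$, and at $\eps=0$ it is \eqref{red} with $i=1$. By \eqref{mean}, the function $\partial_r\beta_1-\zeta/r_z$ has mean zero. It is bounded uniformly in $\eps$, and is $\eps$-periodic in $x$. So the solution of
\[
\partial_x\psi=\partial_r\beta_1-\zeta/r_z,\qquad\langle\psi\rangle=0,
\]
is $O(\eps)$. We finally set
\[
\eta_1dx+\eta_3dz=\beta_1dx+\psi\,dr,\qquad b_2=\frac{\beta_2-\psi}{p_2'(r)}=O(\eps).
\]
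The exterior derivative of this form is $(\zeta/r_z)\,dr\wedge dx=\zeta\,dz\wedge dx$, as the definition of $\zeta$ requires. Since $d\theta=p_2'(r)\,dr$, equation \eqref{pol} holds.

We have $b+D\phi-ce_3=O(\eps)$. Near the faces, $\psi=\beta_2=0$, $b=ce_3$, $\eta=(\bar p,p_2,0)$ and $\partial_z\eta=(\bar q,q_2,0)$. As $\eps\to0$, $(\bar p,\bar q)$ tends to $(p_1,q_1)$. A fixed small $\eps$ therefore gives the required layers.
\end{proof}

\subsection{Closing the orbit}

\begin{prop}\label{dynamo}
For every $c>2$ and $\delta>0$, problem \eqref{norm} has a smooth solution with $\omega(\eta)\not\equiv0$ on some flat three dimensional torus.
\end{prop}

\begin{proof}
We identify $\R^2$ with $\mathbb C$, and consider the closed curve
\[
\Gamma(t)=(e^{it},e^{i(t+\pi/4)}),\qquad0\leq t\leq2\pi.
\]
Fix $t$ and write $\Gamma(t)=(p,q)$. Let $K$ be the convex cone generated by the vectors $f_\sigma(p,q)$, with $\sigma$ admissible at $(p,q)$. We claim that $\Gamma'(t)$ is interior to $K$.

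The closure $\bar K$ contains $f_\sigma(p,q)$ for every positive definite $\sigma$. Multiplying $\sigma$ by a scalar that tends to $0$ or to $\infty$, we see that it contains $(\sigma^{-1}q,0)$ and $(0,\sigma p)$. Hence it contains the open cone
\[
O=\{(X,Y):\ X\cdot q>0,\ Y\cdot p>0\}.
\]
Since $p\cdot q>0$, there is a positive definite $\sigma_0$ with $\sigma_0p=q$, and then $f_{\sigma_0}(p,q)=(p,(1-c)q)$. As $c>2$, we can choose $1<\nu<c-1$. The vector $(X,Y)=\nu\Gamma'(t)-f_{\sigma_0}(p,q)$ satisfies
\[
X\cdot q=\frac{\nu-1}{\sqrt2}>0,\qquad Y\cdot p=\frac{c-1-\nu}{\sqrt2}>0.
\]
So $\nu\Gamma'(t)\in f_{\sigma_0}(p,q)+O$ is interior to $\bar K$. By convexity it is interior to $K$, which proves the claim.

It follows that $\Gamma'(t)=\sum_{l=1}^Na_lf_{\sigma^l}(\Gamma(t))$, where the $\sigma^l$ are admissible, all the $a_l$ are positive, and the vectors $f_{\sigma^l}(\Gamma(t))$ span $\R^4$. For $t_1<t_2$ close to $t$, consider
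\[
\Psi(\tau)=S^{\tau_N}_{\sigma^N}\cdots S^{\tau_1}_{\sigma^1}\Gamma(t_1),\qquad\tau\in\R^N.
\]
This map is a submersion near $\tau=0$, uniformly in $t_1$, and $\Psi((t_2-t_1)a)=\Gamma(t_2)+o(t_2-t_1)$ as $t_1,t_2\to t$. By the inverse function theorem, there is $\tau^*=(t_2-t_1)a+o(t_2-t_1)$ with $\Psi(\tau^*)=\Gamma(t_2)$. If $t_1,t_2$ are close enough to $t$, the components of $\tau^*$ are positive, and the matrices remain admissible along the trajectories.

Choose a small closed four dimensional ball, centered at $\tau^*$, on which $\Psi$ is a diffeomorphism. We stack $N$ layers given by Lemma \ref{layer}, with thicknesses $\tau_1,\dots,\tau_N$ and first entry $\Gamma(t_1)$. The last exit is a continuous function of $\tau$ on this ball, and can be made uniformly as close to $\Psi$ as we wish. By Brouwer's theorem it takes the value $\Gamma(t_2)$. So there is a layer with entry $\Gamma(t_1)$ and exit $\Gamma(t_2)$.

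By compactness, this applies to consecutive points of any sufficiently fine subdivision of $[0,2\pi]$. Gluing these layers, we obtain a solution that is periodic in $z$. It satisfies $\eta\not\equiv0$, and then $\omega(\eta)\not\equiv0$ by \eqref{norm}.
\end{proof}

\subsection{Main result}

\begin{thm}\label{sharp}
Let $n\geq3$ and $0<\alpha<\bar\alpha$. Each of the following occurs on some flat torus, for some smooth $A$ and $F$ with $\alpha_*(A)\leq\frac12\sup|A|^2<\bar\alpha$.
\begin{itemize}
\item[i)] Equation \eqref{vec} has a smooth solution $\lambda$ which is not a gradient. It is a fixed point of \eqref{iter} for every $\kappa$, and $J_x(-\lambda)>u(x)$ for every $x$.
\item[ii)] For every large $\kappa$, the derivative at $Du$ of the map $\lambda^k\mapsto\lambda^{k+1}$ has an eigenvalue of modulus larger than one.
\end{itemize}
\end{thm}

\begin{proof}
It suffices to take $n=3$, since we can add coordinates on which nothing depends. Let $\alpha\leq s<\bar\alpha$. Choose $c>2$ and $\delta>0$ with $s(c+\delta)^2<4\bar\alpha$. We replace the solution of Proposition \ref{dynamo} by
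\[
\eta(\sqrt{2s}\,x),\qquad\sqrt{s/2}\;b(\sqrt{2s}\,x),\qquad\tfrac12\phi(\sqrt{2s}\,x).
\]
The new triple solves \eqref{ind}, and $A_0=b+D\phi$ satisfies $\frac12\sup|A_0|^2<\bar\alpha$.

i) We take $s=\alpha$ and, for a small $t\neq0$,
\[
A=A_0+t\eta,\qquad\lambda=D\phi+t\eta,\qquad F=\alpha\phi-A\cdot\lambda+\frac12|\lambda|^2-\frac12\dv\lambda.
\]
Then $U_\lambda=\phi$, $j_\lambda=t\eta$ and $A-\lambda=b$. By \eqref{split} and \eqref{ind}, $\cR(\lambda)=0$. Since $\omega(\lambda)\not\equiv0$, the field $\lambda$ differs from $Du$ on an open set. The diffusion is nondegenerate, so \eqref{gap} is positive at every $x$.

ii) We take $s>\alpha$ and $A=A_0$, and define $F$ so that $u=\phi$ solves \eqref{hjb}. Then $\hat b=b$. Let $f$ solve $(s-L)f=b\cdot\eta+\frac12\dv\eta$. By \eqref{cartan}, the field $h_0=\eta+Df\not\equiv0$ satisfies $\cL h_0=sh_0$. We consider the operators
\[
\mathcal B_\kappa(\nu)=\alpha+\nu-\cL+\frac\nu\kappa Db^*:\ H^2\to L^2,
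\]
which are Fredholm of index zero. Fix a closed disc in $\{\operatorname{Re}\nu>0\}$, centered at $\nu_0=s-\alpha$, on whose boundary $\alpha+\nu-\cL$ is invertible. For large $\kappa$, the inverses $\mathcal B_\kappa(\nu)^{-1}$ are uniformly bounded on this boundary. If they existed on the whole disc, the maximum modulus principle would give the same bound at $\nu_0$. This is impossible for large $\kappa$, because $\mathcal B_\kappa(\nu_0)h_0\to0$.

Hence $\mathcal B_\kappa(\nu)h=0$ for some $\nu$ in the disc and some $h\neq0$. Equivalently,
\[
(\alpha+\kappa-L)^{-1}(\kappa+Db^*)h=(1-\nu/\kappa)^{-1}h.
\]
The operator on the left is the derivative of the iteration at $Du$, and $0<|1-\nu/\kappa|<1$ for large $\kappa$.
\end{proof}

\begin{rem}
In case i), let $x(t)$ follow the feedback $-\lambda$. The bounded process $p(t)=\lambda(x(t))$ solves the adjoint equation of the stochastic maximum principle, and the control minimizes the Hamiltonian. So the infinite horizon Pontryagin system has a bounded solution that is not optimal. In finite horizon, by contrast, nondegenerate noise gives uniqueness for forward-backward systems under standard Lipschitz and growth conditions \cite{De}.
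\end{rem}

\end{document}
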